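# Universality of the Gaussian formulas for the derivatives of probability functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimization under a joint chance constraint requires the gradient and Hessian of $P(x)=\mathbb P(g_l(x,\sigma\Lambda)\le c_l,\ l=1,\dots,n)$. Inexpensive formulas exist when $\Lambda$ is normal and $\sigma$ is small. We prove that the same formulas hold for non-normal inputs. The inputs must be independent and standardized, with exponential tails and densities of bounded variation. The entries of the normalized sensitivity matrix $G$ must be bounded by a small number $\delta$. For derivatives up to order $k\ge1$, any $k+1$ rows of $G$ must be uniformly linearly independent. The covariance $GG^t$ may be singular, and $n$ may be exponential in a power of $1/\delta$.

For linear constraints with Gaussian risk $\alpha$, put $L=\log(en/\alpha)$. If $\delta L^{3/2}$ is small, the errors in all the derivatives of order $r\le k$ with respect to the levels add up to at most $C\delta L^{(r+3)/2}\alpha$. The powers of $\delta$ and $L$ are optimal, and $k+1$ cannot be replaced by $k$. The result extends to smooth nonlinear constraints with small variances and controlled curvature.

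*Keywords:* Applied probability; Stochastic programming; Random constraints; Local limit theorem; High-dimensional central limit theorem

## 1. Introduction

In chance constrained programming, a cost is minimized subject to $P(x)\ge1-\alpha$, where

$$P(x)=\mathbb P\big(g_l(x,\sigma\Lambda)\le c_l,\ l=1,\dots,n\big).\tag{1}$$

Here $x\in\mathbb R^{N_x}$ is the decision, $\Lambda\in\mathbb R^N$ is random, and $\sigma>0$ is the noise amplitude. The derivatives of $P$ can be written as surface integrals (Kibzun and Uryasev, 1998). For linear constraints and normal inputs they reduce to normal distribution functions (Prékopa, 1995; Henrion and Möller, 2012).

Garnier, Omrane and Rouchdy (2008) obtained estimators of the gradient and Hessian that need only $1+2N_x+2N$ evaluations of $g$. They assume that $\Lambda$ is normal, and they linearize $g$ in $\Lambda$ before differentiating. They also assume that the linearized constraints have an invertible covariance, which forces $n\le N$. For other laws, they suggest deriving new formulas from explicit conditional distributions. We show that their formulas can be kept unchanged when no single input dominates a constraint.

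For the *value* of $P$ in the linear model, this is the subject of the central limit theorem for polyhedra (Harsha et al., 2012; Chernozhukov et al., 2017). Nearly optimal rates were obtained for a uniformly invertible covariance by Fang and Koike (2021) and Chernozhukov et al. (2023). Fang et al. (2023) require only that any three constraints be nondegenerate, and Kuchibhotla et al. (2021) study relative errors. Recent work on sharp rates includes Aronow and Lopatto (2026), Chernozhukov et al. (2026) and the preprint arXiv:2612.19649. Much of this literature covers sums that are more general than ours.

Closeness of distribution functions does not imply closeness of their derivatives. In fact, Section 4.5 gives an example in which the values converge and the gradients do not. Classical local limit theorems are not sufficient either, since the constraints have no joint density when $n>N$. To our knowledge, no approximation of the derivatives with logarithmic dependence on $n$ was available for non-normal inputs.

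The main contribution of this paper is such an approximation, at every fixed order and with the optimal rate. It requires independent inputs with exponential tails and densities of bounded variation, and nondegeneracy of small groups of constraints: pairs for the gradient, triples for the Hessian. The error is proportional to the risk, so the result remains informative for rare violations.

The proof uses several known ideas. Lemma 4 adapts the disjoint translations of Nazarov (2003). The decomposition of a density into uniform densities is used by Bobkov et al. (2014), and integration by parts on one component of the noise by Bally and Caramellino (2016). Interpolation with Stein kernels appears in Ledoux et al. (2015) and Fang and Koike (2021).

Section 2 states the results. Section 3 bounds the derivatives, and Section 4 compares them with the Gaussian ones. Section 5 applies the results to optimization. Two technical lemmas are proved in Appendix A.

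## 2. The probabilistic constraint

### 2.1. Hypotheses

Fix an integer $k\ge1$ and numbers $A\ge2$ and $0<\kappa\le1$. The positive constants $C,c,c_0,\dots$ depend only on $k,A,\kappa$. Let $G$ be an $n\times N$ matrix with rows $G_l$, and put $\Gamma=GG^t$.

**(H1)** The $\Lambda_j$ are independent, with mean $0$, variance $1$ and $\mathbb E e^{|\Lambda_j|/A}\le2$. Each has a density whose total variation on $\mathbb R$ is at most $A$.

**(H2)** We have $|G_l|\le1$ and $|G_{lj}|\le\delta$ for all $l,j$. Every principal submatrix of $\Gamma$ of size at most $k+1$ has smallest eigenvalue at least $\kappa$.

All standardized log-concave laws, including the uniform and exponential laws, satisfy (H1) with a universal $A$. A matrix of independent signs $\pm N^{-1/2}$ satisfies (H2) with high probability, with $\delta=N^{-1/2}$ and $\kappa=1/2$, as long as $n\le e^{cN}$.

### 2.2. The linear model

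Let $Z$ be a standard normal vector in $\mathbb R^N$. For $b\in\mathbb R^n$ put

$$F(b)=\mathbb P(G\Lambda\le b),\qquad \Phi_\Gamma(b)=\mathbb P(GZ\le b),\qquad \alpha_\Gamma(b)=1-\Phi_\Gamma(b).$$

For $\beta\in\{1,\dots,n\}^r$ write $\partial_\beta=\partial_{\beta_1}\cdots\partial_{\beta_r}$ and $\|\nabla^rf\|_1=\sum_\beta|\partial_\beta f|$. Repeated indices are included.

**Theorem 1.** *Assume (H1) and (H2). Let $L\ge\log(en)$ satisfy $\delta L^{3/2}\le c_0$. Then $F$ and $\Phi_\Gamma$ are of class $\mathcal C^k$, and for all $b\in\mathbb R^n$ and $0\le r\le k$,*

$$\|\nabla^rF(b)-\nabla^r\Phi_\Gamma(b)\|_1\le C\,\delta\,L^{(r+3)/2}\big(\alpha_\Gamma(b)+e^{-L}\big).\tag{2}$$

*Moreover, $\|\nabla^rF\|_1\le CL^{r/2}$ for $r\le k$, and $\|\nabla^kF(b)-\nabla^kF(b')\|_1\le CL^{(k+1)/2}|b-b'|_\infty$. The same two bounds hold for $\Phi_\Gamma$.*

Suppose that $\alpha=\alpha_\Gamma(b)\le1/2$ and that the choice $L=\log(en/\alpha)$ is allowed. The Gaussian isoperimetric inequality gives $\|\nabla\Phi_\Gamma(b)\|_1\ge c\alpha$. Hence the *relative* error is at most $C\delta L^{3/2}$ for the risk and $C\delta L^2$ for the gradient.

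### 2.3. The general model

Let $g$ be smooth on $\mathcal O\times\Omega$, where $\mathcal O\subset\mathbb R^{N_x}$ is open and $\Omega$ is a product of intervals containing the support of $\sigma\Lambda$. Put

$$G(x)=\nabla_\lambda g(x,0),\qquad \Gamma(x)=G(x)G(x)^t,\qquad b_l(x)=\frac{c_l-g_l(x,0)}{\sigma}.$$

Tensors are measured in operator norm.

**(H3)** For all $l$, all $(x,\lambda)\in\mathcal O\times\Omega$ and all multi-indices $|\gamma|\le k+1$,

$$|\partial_x^\gamma g_l(x,0)|+|\partial_x^\gamma G_l(x)|\le A\quad(\gamma\ne0),$$

$$\|\partial_x^\gamma\nabla_\lambda^mg_l(x,\lambda)\|\le\vartheta\quad(2\le m\le2k+3),\qquad |\nabla_\lambda g_l(x,\lambda)-G_l(x)|\le c_0.$$

**Theorem 2.** *Assume (H1), (H3), and (H2) for every $G(x)$, $x\in\mathcal O$. Let $L\ge\log(en)$ satisfy*

$$\varepsilon:=\delta L^{3/2}+\sigma L+\sigma\vartheta NL^{1/2}\le c_0.$$

*Then $P\in\mathcal C^k(\mathcal O)$. For $x\in\mathcal O$, $0\le r\le k$ and any indices $m_1,\dots,m_r$,*

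$$\left|\sigma^r\frac{\partial^rP(x)}{\partial x_{m_1}\cdots\partial x_{m_r}}-(-1)^r\sum_\beta\partial_\beta\Phi_{\Gamma}(b)\prod_{i=1}^r\frac{\partial g_{\beta_i}}{\partial x_{m_i}}(x,0)\right|\le C\varepsilon L^{r/2}\big(\alpha_{\Gamma}(b)+e^{-L}\big),\tag{3}$$

*where $\Gamma=\Gamma(x)$ and $b=b(x)$.*

For $r=1$ and $r=2$, the approximations in (3) are formulas (23) and (28) of Garnier et al. (2008). They involve only $g(x,0)$ and its first derivatives, so their evaluation needs no additional call of $g$.

If $g$ is affine in $\lambda$, we can take $\vartheta=0$, and the bound does not involve $N$. The last condition in (H3) is then automatic. It also follows from the other hypotheses if $|\Lambda_j|\le\sqrt N$ for all $j$ and $\Omega$ is chosen as small as possible.

## 3. The size of the derivatives

### 3.1. A probabilistic representation

Fix $x$ and divide the $l$th constraint by the number $|G_l|\in[\sqrt\kappa,1]$. This affects only the constants, so we assume $|G_l|=1$. By (H2), $|\Gamma_{il}|\le1-\kappa$ for $i\ne l$, and

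$$|v|_\infty\le C\delta|v|\quad\text{whenever $v$ is a combination of at most $k+1$ rows.}\tag{4}$$

We set $h=L^{-1/2}$ and $\eta=e^{-(k+4)L}$, so that $n^{k+3}\eta\le e^{-L}$.

**Lemma 1.** *One can write $\Lambda_j=Y_j+U_j$, with independent triples $(Y_j,\ell_j,U_j)$, where $0<\ell_j\le1$ and $U_j$ is uniform on $(-\ell_j,\ell_j)$ given $(Y_j,\ell_j)$. The variables $\tau_j=(\ell_j^2-U_j^2)/2$ satisfy*

$$\mathbb E\tau_j=\mathbb EU_j^2=s^2,\qquad\mathbb E\tau_j^{-1/2}\le C,$$

*where $s\in(0,1)$ depends only on $A$.*

The proof is in Appendix A. Take $Z$ independent of these variables. For $t\in[0,1]$ define

$$V=\sqrt{1-t}\,U+s\sqrt t\,Z,\qquad\Lambda^t=Y+V,\qquad D_j=\sqrt{1-t}\,\tau_j\frac{\partial}{\partial U_j}+s\sqrt t\frac{\partial}{\partial Z_j}.$$

Since $\tau_j$ vanishes at $U_j=\pm\ell_j$, integration by parts produces no boundary term. Thus

$$\mathbb E[D_jf]=\mathbb E[V_jf],\qquad D_j\Lambda_j^t=\chi_j:=(1-t)\tau_j+ts^2.\tag{5}$$

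Note that $0<\chi_j\le1$ and $\mathbb E\chi_j=s^2$. We write $D_v=\sum_jv_jD_j$.

The estimates of this section apply to two families of random vectors $W$:

- **(a)** $W=G\Lambda^t-b$, with $t\in[0,1]$.
- **(b)** $W=G\Lambda+uR(\Lambda)-b$, with $t=0$ and $u\in[0,1]$, under the hypotheses of Theorem 2.

Here $R(\lambda)=\sigma^{-1}\big(g(x,\sigma\lambda)-g(x,0)\big)-G\lambda$.

For a random variable $w$ that is smooth in $(U,Z)$, let $\|D^mw\|$ be the pointwise supremum of $|D_{v_1}\cdots D_{v_m}w|$ over constant unit vectors. We say that $w$ has *size $\nu$* if

$$\big(\mathbb E\|D^mw\|^p\big)^{1/p}\le C\nu\qquad(0\le m\le m_0,\quad 2\le p\le p_0L).$$

Sizes multiply, by the Leibniz rule and Hölder's inequality. Each product reduces $p_0$, and each integration by parts also reduces $m_0$. The number of these operations is bounded in terms of $k$, so we fix the initial values accordingly and choose $c_0$ last. In family (b), no weight is differentiated more than $2k+1$ times, and the initial weights contain at most two derivatives of $R$. This accounts for the order $2k+3$ in (H3).

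**Lemma 2.** *Let $J$ be a set of at most $k+1$ constraints and let $i\in J$. There is an operator $X=X_{J,i}=D_v$, with $v$ random, such that:*

1. *$XW_i=1$, and $XW_l=0$ for $l\in J\setminus\{i\}$.*
2. *Each $XW_l$ has size $1$, and so does $X(e\cdot\Lambda^t)$ for any constant unit vector $e$. Moreover, $\max_l|XW_l|$ is bounded by a variable of size $1$.*
3. *If $w$ has size $\nu$, then $X^*w$ has size $\nu\sqrt L$. Here $X^*$ is defined by $\mathbb E[w\,Xf]=\mathbb E[f\,X^*w]$.*

*In family (a), $v$ does not depend on $Z$. In family (b), each $R_l(\Lambda)$ has size $\sigma\vartheta N$.*

This is also proved in Appendix A.

We replace the indicator of $\{W\le0\}$ by

$$\varphi(W)=\prod_{l=1}^n\psi_l(W_l),$$

where each $\psi_l$ is smooth and nonincreasing, equals $1$ on $(-\infty,0]$, and vanishes on $[h,\infty)$. **All the estimates are uniform in the $\psi_l$**, however steep these functions are. Define

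$$\rho=1-\mathbb E\varphi(W)+e^{-L},\qquad\pi_J=\prod_{i\in J}|\psi_i'(W_i)|,$$

$$E_S(a)=\big\{W_l\le ah\text{ for all }l,\quad W_l\ge-ah\text{ for }l\in S\big\}.$$

On $E_S(a)$, all constraints are nearly satisfied and those in $S$ are nearly active. The parameter $a\ge1$ will always be bounded by a constant. For a set $J$ of distinct indices,

$$|\partial_J\varphi(W)|\le\pi_J\mathbf 1_{E_J(1)}.\tag{6}$$

### 3.2. From surface integrals to probabilities

**Lemma 3.** *If $w$ has size $\nu$ and $|J|\le k+1$, then for every set $S$,*

$$\mathbb E\big[|w|\,\pi_J\mathbf 1_{E_S(a)}\big]\le C\nu L^{|J|/2}\Big(\mathbb P\big(E_S(2^{|J|}a)\big)+\eta\Big).$$

*Proof.* Let $p$ be the least even integer with $p\ge(k+4)L$. On functions of $(W_l)_{l\in J}$, the operator $X_{J,i}$ acts as $\partial_i$. Up to sign, $\pi_J$ is therefore obtained by applying all the $X_{J,i}$ to $\prod_{i\in J}\psi_i(W_i)$.

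Move these operators onto $w^p$. This gives boundedly many terms. Each is a product of a coefficient at most $p^{|J|}$, of $p$ factors of size $\nu$, and of one factor of size $L^{|J|/2}$. Since $p\ge L$, Hölder's inequality gives $\mathbb E[w^p\pi_J]\le(C\nu)^p$.

Now use $|w|\le K+w^p/K^{p-1}$ with $K=eC\nu$. For every event $E$ we obtain

$$\mathbb E[|w|\pi_J\mathbf 1_E]\le C\nu\big(\mathbb E[\pi_J\mathbf 1_E]+\eta\big).\tag{7}$$

It remains to remove the factors of $\pi_J$. Choose a smooth $f:\mathbb R^n\to[0,1]$ with $\|\nabla f\|_1\le2/h$, such that $f(W)=1$ on $E_S(a)$ and $f(W)=0$ outside $E_S(2a)$. Let $i\in J$, $J'=J\setminus\{i\}$ and $X=X_{J,i}$. Since $X\pi_{J'}=0$,

$$\mathbb E[\pi_Jf(W)]=\mathbb E\Big[\psi_i(W_i)\,\pi_{J'}\big(X(f(W))-f(W)X^*1\big)\Big].$$

The last factor vanishes outside $E_S(2a)$. By Lemma 2 it is bounded by the sum of the absolute values of two variables of size $\sqrt L$. Hence (7) gives

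$$\mathbb E[\pi_J\mathbf 1_{E_S(a)}]\le C\sqrt L\big(\mathbb E[\pi_{J'}\mathbf 1_{E_S(2a)}]+\eta\big).$$

Iterate this inequality and combine it with (7). ∎

### 3.3. The number of nearly active constraints

The next lemma prevents any power of $n$ from appearing in the estimates. Of the nondegeneracy in (H2), it uses only $\Gamma_{il}\le1-\kappa$ for $i\ne l$.

**Lemma 4.** *For each constant $a\ge1$,*

$$\sum_{1\le|S|\le k+3}\mathbb P(E_S(a))\le C_a\Big(\mathbb P\big(\max_lW_l>ah\big)+e^{-L}\Big)\le C_a\rho.$$

*In family (a) with $t=1$, this remains true if $Y$ is replaced by any random vector independent of $Z$.*

*Proof.* Consider family (a). We have

$$D_{G_l}W_i=M_{il}:=\sum_jG_{ij}G_{lj}\chi_j.$$

Let $\mathcal G$ be the event that $|M_{il}-s^2\Gamma_{il}|\le s^2\kappa/8$ for all $i,l$. Since $\sum_jG_{ij}^2G_{lj}^2\le\delta^2$, Hoeffding's inequality gives $\mathbb P(\mathcal G^c)\le2n^2e^{-c/\delta^2}\le\eta$.

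Let $\Theta^l_y$, $y\in\mathbb R$, be the flow of $D_{G_l}$ in the variables $(U,Z)$. It preserves the intervals $(-\ell_j,\ell_j)$ and is defined for all times. By (5) and Liouville's formula, for every event $E$,

$$\frac d{dy}\mathbb P(\Theta_y^lE)=-\mathbb E\big[(G_l\cdot V)\mathbf 1_{\Theta_y^lE}\big].$$

The variable $G_l\cdot V$ is subgaussian. Truncating it at $C\sqrt L$ bounds the right side in absolute value by $C\sqrt L\,(\mathbb P(\Theta^l_yE)+\eta)$. For $T=5ah/(s^2\kappa)$, Gronwall's lemma yields

$$\mathbb P(E)\le C_a\big(\mathbb P(\Theta_T^lE)+\eta\big).\tag{8}$$

Along the flow, each $\chi_j$ changes at a rate at most $\delta$. A trajectory starting in $\mathcal G$ therefore satisfies $|M_{il}-s^2\Gamma_{il}|\le s^2\kappa/4$ up to time $T$. During this time, $W_l$ and all the differences $W_l-W_i$, $i\ne l$, increase at a rate at least $s^2\kappa/2$. No coordinate of $W$ moves by more than $T$.

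Fix $S$. It follows that the image

$$\Theta^l_T\big(E_{S\cup\{l\}}(a)\cap\mathcal G\big)$$

lies in $E_S(Ca)$. On this image, $W_l>ah$ and $W_l$ is the unique largest coordinate of $W$. The images for different $l$ are thus disjoint, and (8) gives

$$\sum_l\mathbb P\big(E_{S\cup\{l\}}(a)\big)\le C_a\Big(\mathbb P\big(E_S(Ca)\cap\{\max_iW_i>ah\}\big)+n\eta\Big).$$

Iterating down to $S=\emptyset$ proves the claim. When $t=1$, the law of $Y$ has not been used.

For family (b), Lemma 2 and Markov's inequality give $\max_l|R_l(\Lambda)|\le a'h$ outside an event of probability $\eta$, with $a'$ a constant. Apply the result just proved to $G\Lambda-b$, with $a+a'$ in place of $a$. ∎

### 3.4. Derivatives with weights

**Proposition 5.** *Let $1\le r\le k+1$, and let the variables $w_\beta$, $\beta\in\{1,\dots,n\}^r$, have size $\nu$ uniformly. Then*

$$\sum_\beta\big|\mathbb E[w_\beta\,\partial_\beta\varphi(W)]\big|\le C\nu L^{r/2}\rho.$$

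*Proof.* The tuples with distinct entries are handled by (6) and Lemmas 3 and 4.

For $i\in J$, $|J|\le k+1$, $X=X_{J,i}$ and any tuple $\beta'$, the chain rule gives

$$\mathbb E[w\,\partial_i\partial_{\beta'}\varphi]=\mathbb E[(X^*w)\,\partial_{\beta'}\varphi]-\sum_{l\notin J}\mathbb E[w\,(XW_l)\,\partial_l\partial_{\beta'}\varphi].\tag{9}$$

If $i$ is repeated in $\beta$, apply (9) with $J$ equal to the set of entries of $\beta$, and with $\beta'$ obtained by deleting one occurrence of $i$.

The first term has order $r-1\ge1$ and a weight of size $\nu\sqrt L$. The other terms have order $r$, weights of size $\nu$, and one more distinct index. Each resulting tuple contains every index of $\beta$, so it arises from boundedly many $\beta$. Induction on $r$, and then on the number of repetitions, completes the proof. ∎

## 4. Derivation of the Gaussian formulas

We connect the original model to the Gaussian model by three paths, each parametrized by $[0,1]$. Denote differentiation along a path by a prime. On each path we prove

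$$\sum_{\beta\in\{1,\dots,n\}^r}\big|\big(\mathbb E\,\partial_\beta\varphi(W)\big)'\big|\le C\,\mathcal E\,L^{r/2}\rho,\qquad0\le r\le k,\tag{10}$$

with an integrable rate $\mathcal E$.

### 4.1. Linearization

The first path is family (b). The derivative of $\mathbb E\,\partial_\beta\varphi$ with respect to $u$ is $\sum_l\mathbb E[R_l\,\partial_l\partial_\beta\varphi]$. Proposition 5, at order $r+1$, gives (10) with

$$\mathcal E=\sigma\vartheta NL^{1/2}.$$

### 4.2. Creation of a normal component

The second path is family (a), which leads from $\Lambda$ to $Y+sZ$. We show that (10) holds with

$$\mathcal E=\delta L^{3/2}t^{-1/2}.$$

Put $\Delta(v,v')=\sum_j(\tau_j-s^2)v_jv_j'$. Integration by parts in $U$ and $Z$ gives

$$\frac d{dt}\mathbb E\,\partial_\beta\varphi=-\frac12\sum_{l,l'}\mathbb E\big[\Delta(G_l,G_{l'})\,\partial_l\partial_{l'}\partial_\beta\varphi\big].\tag{11}$$

For any constant unit vector $e$, the vector $(G_{lj}e_j)_j$ has Euclidean norm at most $\delta$. The derivatives $\|D^m\Delta(G_l,e)\|$, $m\ge1$, are therefore at most $C\delta$. Together with Hoeffding's inequality, this shows that

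$$\Delta(G_l,e)\text{ has size }\delta\sqrt L.\tag{12}$$

For $r<k$, Proposition 5 now proves (10). For $r=k$, formula (11) involves $k+2$ constraints, which may be degenerate, and we must use a cancellation.

We apply (9) three times over. Every term containing an adjoint has order $k+1$ and a weight of size $\delta L$, and each tuple occurs boundedly often among these terms. By Proposition 5, their total is at most $C\delta L^{(k+3)/2}\rho$. So we only follow the other terms.

First remove the repetitions within $\beta$, always taking for $J$ the set of its current entries. This replaces $\beta$ by a set $I$ of $k$ distinct indices. It introduces a weight $w$ of size $1$ that does not depend on $l$, $l'$ or $Z$.

For $|J|\le k+1$, define the random linear map

$$Q_Jv=v-\sum_{i\in J}X_{J,i}(v\cdot\Lambda^t)\,G_i.$$

Next apply (9), with the set $I$, to the terms with $l\in I$. After collecting terms, the sum runs over $l\notin I$ and $G_l$ is replaced by $Q_IG_l$.

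Finally put $J=I\cup\{l\}$ and do the same for $l'$. The remaining terms are

$$\mathbb E\big[w\,\Delta(Q_IG_l,Q_JG_{l'})\,\partial_{l'}\partial_J\varphi\big],\qquad l'\notin J.\tag{13}$$

Each set $S=J\cup\{l'\}$ occurs boundedly often.

The map $Q_J$ annihilates the rows indexed by $J$. Write the component of $G_{l'}$ orthogonal to these rows as $\theta e$, with $\theta\ge0$ and $|e|=1$. If $\theta=0$, the term (13) vanishes. Otherwise its weight is $\theta\tilde w$, where

$$\tilde w=w\,\Delta(Q_IG_l,Q_Je).$$

By (12) and Lemma 2, $\tilde w$ has size $\delta\sqrt L$. It does not depend on $Z$.

Condition on everything except $\zeta=e\cdot Z$. Then $\tilde w$ and $\pi_J$ are fixed. As functions of $\zeta$, all coordinates of $W$ have slope at most $1$ in absolute value, and $W_{l'}$ has slope $\theta s\sqrt t$. In particular,

$$\int\theta\,|\psi_{l'}'(W_{l'})|\,d\zeta=\frac1{s\sqrt t}.$$

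If $\partial_S\varphi\ne0$ at $\zeta_0$, then $E_S(2)$ holds throughout $[\zeta_0-h,\zeta_0+h]$. The normal density at $\zeta_0$ is at most $C/h$ times the normal measure of this interval. Consequently, the absolute value of (13) is at most

$$\frac C{h\sqrt t}\,\mathbb E\big[|\tilde w|\pi_J\mathbf 1_{E_S(2)}\big]\le\frac{C\delta L^{(k+3)/2}}{\sqrt t}\big(\mathbb P(E_S(C))+\eta\big),$$

by Lemma 3. Summation by Lemma 4 proves (10).

### 4.3. Replacement of the remaining component

Let $\tilde Y_j$ be independent centered normal variables of variance $1-s^2$, independent of everything above. They have the same first two moments as the $Y_j$. Independently for each $j$, let $Y_j^t$ equal $\tilde Y_j$ with probability $t$ and $Y_j$ otherwise. The third path is

$$W=G(Y^t+sZ)-b.$$

Its endpoint is the Gaussian model. We prove (10) with $\mathcal E=\delta L^{3/2}$.

*Expansion over faces.* This step is related to the expansion of Fang et al. (2023). For a set $J$ of linearly independent rows, let $H_J$ be their span, let $\Gamma_J$ be their Gram matrix, and put

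$$\varphi_J(\lambda)=\sqrt{\det\Gamma_J}\;(\partial_J\varphi)(G\lambda-b).$$

Let $\mathcal B_J$ be an orthonormal basis of $H_J$. For $G_l\notin H_J$, let $e_{J,l}$ be the normalized component of $G_l$ orthogonal to $H_J$. Splitting a vector $v$ along $H_J$ and $H_J^\perp$ gives

$$\nabla_v\varphi_J=\sum_{e\in\mathcal B_J}(e\cdot v)\nabla_e\varphi_J+\sum_{l:\,G_l\notin H_J}(e_{J,l}\cdot v)\,\varphi_{J\cup\{l\}}.\tag{14}$$

The repetitions in $\beta$ can be removed by the chain rule behind (9). For this we use the ordinary derivative along the vector $v\in H_J$ such that $G_i\cdot v=1$ and $G_l\cdot v=0$ for the other $l\in J$. This vector is bounded, by (H2).

Thus $(\partial_\beta\varphi)(G\lambda-b)$ is a sum of terms $\nabla^d\varphi_I$ with bounded constant coefficients. Here $d+|I|=r$, the set $I$ contains the entries of $\beta$, and $\nabla^d$ stands for $d$ derivatives along unit vectors of $H_I$.

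Differentiate three times in $\lambda_j$, using (14) each time. We obtain terms

$$e_je_j'e_j''\,\nabla^d\varphi_S,\qquad d+|S|=r+3,\quad S\neq\emptyset,$$

with bounded coefficients, where $e,e',e''$ and the directions of differentiation are unit vectors of $H_S$. The list of terms does not depend on $j$. Over all $\beta$, each $S$ occurs boundedly often.

The first vector $e$ is a combination of at most $k+1$ rows. By (4) and the Cauchy–Schwarz inequality,

$$\sum_j|e_je_j'e_j''|\le C\delta.\tag{15}$$

*A local bound.* For fixed $y\in\mathbb R^N$, let $\mathbb P_y$ refer to $W=G(y+sZ)-b$. Then

$$\big|\mathbb E\,\nabla^d\varphi_S(y+sZ)\big|\le Ch^{-d-|S|}\,\mathbb P_y(E_S(2)).\tag{16}$$

(For an invertible covariance, compare Lemma 3.1 of Aronow and Lopatto, 2026.)

To prove (16), condition on the component of $Z$ in $H_S^\perp$ and integrate by parts in the component $\zeta\in H_S$. The conditional expectation is bounded by

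$$C\int(1+|\zeta|)^de^{-|\zeta|^2/2}|\varphi_S|\,d\zeta,\qquad\text{where}\quad\int|\varphi_S|\,d\zeta\le s^{-|S|}.$$

If $\varphi_S\ne0$ at $\zeta$, then $E_S(2)$ holds on the ball of radius $h$ about $\zeta$ in $H_S$. By symmetry of this ball,

$$\int_{|z|\le h}e^{-|\zeta+z|^2/2}dz\ge c\,e^{-|\zeta|^2/2}\int_{|z|\le h}\cosh(\zeta\cdot z)\,dz\ge c\,h^{|S|+d}(1+|\zeta|)^de^{-|\zeta|^2/2}.$$

This proves (16).

*Replacement.* Put $\Psi_\beta(y)=\mathbb E\,(\partial_\beta\varphi)(G(y+sZ)-b)$. By (15) and (16), there are numbers $a_{S,j}\ge0$, independent of $y$, such that

$$\sum_\beta\left|\frac{\partial^3\Psi_\beta}{\partial y_j^3}(y)\right|\le L^{(r+3)/2}\sum_{1\le|S|\le k+3}a_{S,j}\,\mathbb P_y(E_S(2)),\qquad\sum_ja_{S,j}\le C\delta.\tag{17}$$

Let $Y^{t,j}(\xi)$ be $Y^t$ with its $j$th coordinate replaced by $\xi$. Then

$$\frac d{dt}\mathbb E\Psi_\beta(Y^t)=\sum_j\mathbb E\big[\Psi_\beta(Y^{t,j}(\tilde Y_j))-\Psi_\beta(Y^{t,j}(Y_j))\big].$$

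Expand about $\xi=0$. The terms of order at most two cancel, and the third-order integral remainders are controlled by (17).

Choose $C_1$ so that $\mathbb E[|Y_j|^3;\,|Y_j|>C_1L]\le\eta$, and likewise for $\tilde Y_j$. This is possible by (H1), since $|U_j|\le1$.

If $|\xi|\le C_1L$ and $|Y_j^t|\le2$, replacing $Y_j^t$ by $\xi$ moves each coordinate of $W$ by at most $C\delta L\le Ch$. The event $\{|Y_j^t|\le2\}$ has probability at least $1/2$ and is independent of the other coordinates. Hence, for such $\xi$,

$$\mathbb E\,\mathbb P_{Y^{t,j}(\xi)}(E_S(2))\le2\,\mathbb P(E_S(C)).$$

The right side does not depend on $j$. Since the third moments are bounded, the left side of (10) is at most

$$C\delta L^{(r+3)/2}\sum_{1\le|S|\le k+3}\big(\mathbb P(E_S(C))+\eta\big).$$

Lemma 4 completes the proof of (10).

### 4.4. Proofs of the theorems

For $r=0$, inequality (10) reads $|\rho'|\le C\mathcal E\rho$. The integrals of the three rates are bounded. At the Gaussian endpoint, $\rho\le\alpha_\Gamma(b)+e^{-L}$. Gronwall's lemma therefore gives

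$$\rho\le C\big(\alpha_\Gamma(b)+e^{-L}\big)\tag{18}$$

along all the paths.

*Proof of Theorem 1.* Integrate (10) along the last two paths and use (18). This gives (2) for the smoothed functions $\mathbb E\varphi(G\Lambda-b)$ and $\mathbb E\varphi(GZ-b)$.

By Proposition 5, their derivatives of order $r\le k+1$ have $\ell^1$ norm at most $CL^{r/2}$. This applies to both functions because normal inputs also satisfy (H1).

Now let $\psi_l$ tend to $\mathbf 1_{(-\infty,0]}$. The smoothed functions converge pointwise to $F$ and $\Phi_\Gamma$. By the Arzelà–Ascoli theorem they converge locally in $\mathcal C^k$, and all the stated bounds pass to the limit. ∎

*Proof of Theorem 2.* Take $W_l=(g_l(x,\sigma\Lambda)-c_l)/\sigma$. When differentiating at a given point, we keep the normalizing constants of Section 3.1 fixed. For $1\le|\gamma|\le k+1$,

$$\sigma^{|\gamma|}\partial_x^\gamma W_l=\sigma^{|\gamma|-1}\big(\partial_x^\gamma g_l(x,0)+\sigma\,\partial_x^\gamma G_l\cdot\Lambda+w_{l,\gamma}\big).$$

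The Taylor remainder $w_{l,\gamma}$ has size $\sigma^2\vartheta N\le\sigma$, by the argument given for $R_l$ in Appendix A. The variable $\partial_x^\gamma G_l\cdot\Lambda$ has size $L$, by Bernstein's inequality.

Expand $\sigma^r\partial_{x_{m_1}}\cdots\partial_{x_{m_r}}\mathbb E\varphi(W)$ by the chain rule. The result is

$$\sum_\beta\mathbb E[\partial_\beta\varphi(W)]\prod_{i=1}^r\frac{\partial g_{\beta_i}}{\partial x_{m_i}}(x,0),$$

plus terms of orders between $1$ and $r$ whose weights have size $\sigma L$. By Proposition 5, these additional terms total at most $C\sigma L\cdot L^{r/2}\rho$.

Integrating (10) along all three paths and using (18) proves the smoothed version of (3). The same expansion for $r\le k+1$ gives bounds that are uniform in $x$ and in the smoothing. We pass to the limit as before. ∎

*Remark.* Theorem 1 also covers two-sided constraints $b_l^-\le G_l\cdot\Lambda\le b_l^+$, on the domain where $b_l^-<b_l^+$, with (H2) imposed only on $G$. To see this, add the rows $-G_l$. Every derivative of $\varphi$ involving two opposite rows vanishes at $W$, so Lemma 2 is never needed for such a pair. Lemma 4 uses only the upper bound on $\Gamma_{il}$.

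### 4.5. Two demonstration models

In both models, $\Lambda_j+1$ is a standard exponential variable. Let $\delta=m^{-1/2}$, and let $f_m$ and $F_m$ be the density and distribution function of $\delta(\Lambda_1+\dots+\Lambda_m)$. Denote their standard normal counterparts by $\phi$ and $\Phi$.

**The rate in (2) is optimal.** Take $n$ rows with disjoint supports, each having $m$ entries equal to $\delta$. Then $\Gamma=I$. Choose $b=(u,\dots,u)$ with $n(1-\Phi(u))=1/2$, and put $L=\log(en)$. Let $n,m\to\infty$ with $\delta L^{3/2}\to0$. Then $u\sim\sqrt{2L}$ and $n\phi(u)\sim u/2$.

By Stirling's formula and Cramér's moderate deviation theorem (Petrov, 1975, Chapter VIII), both ratios

$$\frac{f_m(u)}{\phi(u)}\qquad\text{and}\qquad\frac{1-F_m(u)}{1-\Phi(u)}$$

equal $1+(1+o(1))\delta u^3/3$. For a tuple $\beta$ of $r$ distinct indices, $\partial_\beta F(b)=f_m(u)^rF_m(u)^{n-r}$. Hence

$$\frac{\partial_\beta F(b)}{\partial_\beta\Phi_I(b)}=1+\Big(r-\frac12+o(1)\Big)\frac{\delta u^3}3.$$

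The sum of $\partial_\beta\Phi_I(b)$ over these tuples is asymptotic to $e^{-1/2}(u/2)^r$. The left side of (2) is therefore at least $c\delta L^{(r+3)/2}$.

**Nondegeneracy of any $k$ rows is not enough.** Take $k$ rows as above. Let $e_0$ be the coordinate vector of one further input $\Lambda_0$, and put

$$G_{k+1}=\frac{k^{-1/2}(G_1+\dots+G_k)+\delta e_0}{\sqrt{1+\delta^2}}.$$

All entries are at most $\delta$, and any $k$ rows are uniformly linearly independent. As $\delta\to0$, the values of $F$ and $\Phi_\Gamma$ have the same limit. However,

$$\partial_1\cdots\partial_kF(0)=f_m(0)^k\,\mathbb P(\Lambda_0\le0)\longrightarrow(2\pi)^{-k/2}(1-e^{-1}),$$

whereas $\partial_1\cdots\partial_k\Phi_\Gamma(0)=(2\pi)^{-k/2}/2$.

## 5. Application to stochastic optimization

In this section $L=\log(en)$.

### 5.1. The critical constraint

Consider the index and the value of the largest coordinate of $G\Lambda-b$. This pair tells which constraint is critical and by how much.

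**Corollary 6.** *Under the hypotheses of Theorem 1 with $k=1$, the law of this pair is within total variation distance $C\delta L^2\sqrt{\log(en/\delta)}$ of the corresponding law for $GZ-b$.*

*Proof.* Ties have probability zero, and the density of the pair at $(l,y)$ is $\partial_lF(b+y\mathbf 1)$. Put $u=C\sqrt{\log(en/\delta)}$. By Bernstein's inequality, the maximum lies within $u$ of $\max_l(-b_l)$ with probability at least $1-\delta$, in both models. Integrate (2) over this interval. ∎

### 5.2. Local solutions and multipliers

Let $P(x)=F(b+Bx)$ and $P_0(x)=\Phi_\Gamma(b+Bx)$, where the rows of $B$ have norm at most $1$. We minimize a cost $\mathcal J(x)$ subject to $P(x)\ge1-\alpha$. For $z=(x,\mu)$, the Lagrangian is

$$\mathcal L(z)=\mathcal J(x)+\mu\big(1-\alpha-P(x)\big).$$

Define $\mathcal L_0$ in the same way from $P_0$.

Call $z$ a *regular solution* if $\nabla\mathcal L(z)=0$, $\mu>0$, and $\nabla^2\mathcal L(z)$ is invertible with exactly one negative eigenvalue. The last condition means that $\nabla P(x)\neq0$ and that the second-order sufficient condition holds. The point $x$ is then a strict local minimizer.

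**Corollary 7.** *Assume (H1) and (H2) with $k=2$. Let $z_0=(x_0,\mu_0)$ be a regular solution of the Gaussian problem, and put $H=\nabla^2\mathcal L_0(z_0)$. Suppose that $K\ge1$ bounds $\mu_0$, $1/\mu_0$, $\|H^{-1}\|$ and the Lipschitz constant of $\nabla^2\mathcal J$.*

*If $K^4\delta L^{7/2}\le c_1$, then $\mathcal L$ has exactly one critical point $z$ within distance $c_2K^{-2}L^{-3/2}$ of $z_0$. It is a regular solution, and $|z-z_0|\le CK^2\delta L^2$.*

*Proof.* Theorem 1 gives $|\nabla\mathcal L(z_0)|\le CK\delta L^2$. For $|z-z_0|\le1$, it also gives

$$\|\nabla^2\mathcal L(z)-H\|\le CK\big(\delta L^{5/2}+L^{3/2}|z-z_0|\big).$$

Choose $c_2$ small, and then $c_1$. On the stated ball the right side is at most $1/(2K)$, and $z\mapsto z-H^{-1}\nabla\mathcal L(z)$ is a contraction of that ball with ratio $1/2$. Its fixed point satisfies the asserted bound. Throughout the ball, $\mu>0$ and $\nabla^2\mathcal L$ has the same inertia as $H$. ∎

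A bound on the values of $P-P_0$ alone would give neither the local uniqueness nor the estimate on the multiplier.

## 6. Conclusion

Under (H1) and (H2), and for small $\delta L^{3/2}$, the derivatives of the linear probability function are given by the Gaussian formulas with the optimal error (2). Under (H3) and for small enough variances, the same holds for nonlinear constraints, with the error (3). This justifies the formulas of Garnier et al. (2008) for non-normal inputs, for singular covariances and for small risks.

The results concern the formulas themselves. Finite-difference and Monte Carlo errors must be added in an implementation, and the constants have not been optimized. Dependent inputs, and constraints dominated by a few inputs, are not covered.

## Appendix A. Complements on the probabilistic representation

*Proof of Lemma 1.* Omit the index $j$, and let $f$ be the density. For almost every $z>0$, the set $\{f>z\}$ is, up to a null set, a union of $m(z)$ disjoint bounded intervals. The coarea formula gives $2\int m(z)\,dz\le A$.

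Choose a point uniformly under the graph of $f$. Given its height and the interval containing its abscissa, that abscissa is uniform on the interval. The half-length $\ell'$ of the interval satisfies

$$\mathbb E[1/\ell']=2\int m(z)\,dz\le A.$$

Cut the interval into $\lceil\ell'\rceil$ equal parts and keep the part containing the abscissa. Its half-length satisfies $\ell''\le1$ and $\mathbb E[1/\ell'']\le A+1$. By Jensen's inequality, $\mathbb E(\ell'')^2\ge(A+1)^{-2}$.

On an independent event, cut this part again into $\lceil A+1\rceil$ equal parts. The probability of this event can be chosen so that the final half-length $\ell$ has $\mathbb E\ell^2=(A+1)^{-2}$. We still have $\mathbb E[1/\ell]\le C$.

Let $Y$ be the midpoint of the final interval and put $U=\Lambda-Y$. Then

$$\mathbb E\tau=\mathbb EU^2=\tfrac13(A+1)^{-2},\qquad\mathbb E\tau^{-1/2}=\frac\pi{\sqrt2}\,\mathbb E[1/\ell]\le C.\qquad∎$$

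*Proof of Lemma 2.* Each $D_j^m\chi_j$ is a bounded polynomial in $(U_j,\ell_j)$. Hence, for $m\ge1$ and unit vectors $v_i$, the vector $D_{v_1}\cdots D_{v_m}\Lambda^t$ has Euclidean norm at most $C$. By the chain rule,

$$\|D^mf(\Lambda^t)\|\le C\sum_{i=1}^m\|\nabla^if(\Lambda^t)\|.\tag{19}$$

*The remainder.* In family (b), hypothesis (H3) gives, up to constant factors,

$$|R_l(\lambda)|\le\sigma\vartheta|\lambda|^2,\qquad|\nabla R_l(\lambda)|\le\min(c_0,\sigma\vartheta|\lambda|),\qquad\|\nabla^mR_l\|\le\sigma\vartheta\quad(2\le m\le2k+3).$$

Independent nonnegative variables $\xi_j$ satisfy the Rosenthal-type inequality

$$\Big\|\sum_j\xi_j\Big\|_p\le C\sum_j\mathbb E\xi_j+Cp\,\big\|\max_j\xi_j\big\|_p$$

(Boucheron et al., 2013, Chapter 15). Since $N\ge\delta^{-2}\ge L^3$, it follows for $p\le p_0L$ that

$$\big\||\Lambda|^2\big\|_p\le CN+Cp(p+\log N)^2\le CN.$$

With (19), this shows that $R_l(\Lambda)$ has size $\sigma\vartheta N$.

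*The matrix.* Let $\nabla W_i$ be the gradient of $W_i$ as a function of $\Lambda^t$. Put

$$T_i=D_{\nabla W_i},\qquad M_{il}=T_iW_l=\sum_j\chi_j\,\partial_jW_i\,\partial_jW_l.$$

The $M_{il}$ and their $D$-derivatives are bounded by constants. We claim that the entries of the inverse of $M_J=(M_{il})_{i,l\in J}$ have size $1$.

Let $\omega_j$ be the diagonal entries of the orthogonal projector onto the span of the rows in $J$. Then $\sum_j\omega_j=|J|$, and $\omega_j\le C\delta^2$ by (4). Set

$$\Xi=\sum_j\omega_j\log(1/\chi_j).$$

For a unit vector $a\in\mathbb R^J$, write $\sum_ia_i\nabla W_i=q\,(e+e')$, where $qe=\sum_ia_iG_i$, $q>0$ and $|e|=1$. Then $q\ge\sqrt\kappa$ and $e_j^2\le\omega_j$. Also $|e'|\le1/4$ if $c_0$ is small.

Give the index $j$ the mass $e_j^2$. The indices with $|e_j'|>|e_j|/2$ have total mass at most $1/4$. By Markov's inequality, so do those with $\log(1/\chi_j)>4\Xi$. The remaining indices give

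$$a^tM_Ja\ge\frac\kappa8\,e^{-4\Xi}.$$

For $p\le CL$ we have $8p\omega_j\le1$, because $\delta^2L$ is small. By convexity, $\mathbb E\chi_j^{-1/2}\le C$. Independence and Jensen's inequality now give

$$\mathbb Ee^{4p\Xi}=\prod_j\mathbb E\chi_j^{-4p\omega_j}\le\prod_j\big(\mathbb E\chi_j^{-1/2}\big)^{8p\omega_j}\le C^p.$$

The claim follows by differentiating the identity $M_JM_J^{-1}=I$.

*The operators.* Define

$$X_{J,i}=\sum_{l\in J}(M_J^{-1})_{il}\,T_l.$$

Properties 1 and 2 follow from the claim, with $\max_l|X_{J,i}W_l|\le C\operatorname{tr}M_J^{-1}$. In family (a), neither $M_J$ nor $\nabla W_l$ depends on $Z$.

By (5),

$$T_l^*w=\Big(V\cdot\nabla W_l-\sum_j\chi_j\,\partial_j^2W_l\Big)w-T_lw.$$

The variable $G_l\cdot V$ is subgaussian and has bounded $D$-derivatives, so it has size $\sqrt L$. In family (b) we have $|V|\le\sqrt N$, so the two terms involving $R_l$ have size $\sigma\vartheta N\le1$. Finally, $T_lw$ has the same size as $w$. Since $X_{J,i}^*w=\sum_{l\in J}T_l^*\big((M_J^{-1})_{il}w\big)$, property 3 follows. ∎
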